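\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Erw}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\td}{trdeg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\title{One Priced Resource Stabilizes Competing\\ Exponential-Weights Learners in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

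\begin{document}
\maketitle

\begin{abstract}
We study selfish agents who learn by exponential weights from noisy feedback and share resources, each of which prices its own congestion. In games that are monotone but not strictly so, such as zero-sum games, these learners can cycle forever, and the known remedies alter their updates in all coordinates. We show that a single resource, which observes one number and posts one number per round, suffices to bring the whole population to rest. For every smooth monotone game, and almost every choice of linear utility terms, load coefficients and capacities, actual play and prices converge almost surely to the generalized Nash equilibrium as soon as that resource is scarce. If the resource may also charge for changes in its load, scarcity is unnecessary, and the result covers every zero-sum game with a unique equilibrium, with no perturbation of the payoffs. For quadratic games we obtain convergence rates. The effect is nonlinear: it occurs even when the linearized dynamics has undamped modes, and Euclidean learners can require a number of resources proportional to the number of actions. The proof uses the Ax--Schanuel theorem to show that no oscillation of the population can stay invisible to a generic resource.
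\end{abstract}

\section{Introduction}

\textbf{Exponential Weights -- Learning without Settling:}
Exponential weights, that is, online mirror ascent with the logit choice, is the standard model of an agent who spreads her activity over finitely many options and learns from first-order feedback. If all agents learn in this way and the game is strictly monotone, play converges to equilibrium \cite{MZ}. If the game is merely monotone, it need not. In zero-sum games with an interior equilibrium, the continuous-time dynamics is recurrent \cite{MPP}, and the discrete-time dynamics with a constant learning rate drifts to the boundary \cite{BP}.

\textbf{Resource Constraints and Prices:}
Tampubolon and Boche \cite{TB19} consider such learners when their actions load resources of limited capacity. They propose that every resource set a price from its own congestion alone, and they bound the time-averaged congestion over $T$ rounds by $O(T^{-1/2})$. This average lets overload in one round cancel against spare capacity in another, so it is compatible with a population that oscillates forever. Oscillations are indeed prominent in their experiments. Their sequel \cite{TB20} states the underlying goal: prices should lead the actual play to a stable state that respects the capacities.

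\textbf{Problem Description:}
We ask whether resource prices can reach this goal when the game supplies no stability of its own. A count of dimensions suggests that they cannot. The population may oscillate in arbitrarily many directions, while a resource sees one linear function of the joint action and pushes in one fixed direction. Any oscillation that leaves the load unchanged goes undetected.

\textbf{Our Contribution:}
We prove that under exponential weights a generic resource detects every oscillation, and that one resource is therefore enough.
\begin{itemize}
\item For every continuously differentiable monotone game, up to an arbitrarily small linear perturbation, one scarce resource with generic load coefficients makes play and prices converge almost surely, from every initial state (Theorem~\ref{thm:main}). The prices are nonnegative and local, and they need no tuning to the game. The agents may learn at different rates and update at independent random times, which addresses a question in \cite{TB19}.
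\item With an additional charge on load changes, one resource stabilizes every zero-sum game that has a unique equilibrium. The equilibrium is not displaced and the price tends to zero (Corollary~\ref{cor:zs}).
\item In quadratic games, convergence is generically geometric without noise and of order $t^{-1/2+\varepsilon}$ with noise (Theorem~\ref{thm:rate}).
\item The logit choice matters. For Euclidean learners there is a game with $n$ actions per agent in which no pricing rule on $n-2$ resources achieves convergence (Proposition~\ref{prop:euclid}).
\end{itemize}

\textbf{Relation to prior works:}
Convergence of unmodified learners under prices is known for strictly or strongly monotone games \cite{TB20,CBB}. For merely monotone games, existing methods change the learning rule, for example by optimism \cite{DP,WLZL,Laz}, Tikhonov regularization \cite{TH}, or passive compensators \cite{LP}. The steering results of \cite{Zhang} use payments tailored to individual agents, and \cite{ZDD} studies reachability for a controller who knows the game and the learners' state.

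The closest result we know is due to Wang and Chizat \cite{WC}. They show that a degenerate but nonzero curvature gives \emph{local} convergence of gradient methods for a \emph{generic} interaction matrix, by a spectral criterion. Our result is global, holds for every interaction matrix, and includes cases in which the spectral criterion fails.

Several of our ingredients are standard. The price rule is an augmented Lagrangian update \cite{QL}, combined with a washout filter. Damping a conservative system and then examining the undamped motions is the method of Jurdjevic and Quinn \cite{JQ}. For dissipative replicator systems, such motions have been studied through the interaction graph \cite{ADP}. Lemma~\ref{lem:flat} is a variant of an observation of Holding and Lestas \cite{HL} on saddle dynamics, and our use of Sard's theorem follows \cite{SR}. The new step is Proposition~\ref{prop:key}, which excludes the undamped motions by means of Ax's theorem \cite{Ax}. Differential algebra has been applied to the planar Lotka--Volterra system \cite{DN}, but we know of no earlier use of it to prove convergence of learning in games.

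\section{Model Description and Preliminaries}

\textbf{Basic notations:}
We write $[n]=\{1,\dots,n\}$, and $[\cdot]_+$ for the entrywise positive part. Norms are Euclidean. A subspace is \emph{defined over} a field if it has a basis with entries in that field. Transcendence degree over $\K$ is denoted by $\td_\K$. ``Almost every'' refers to Lebesgue measure, and $C$ denotes constants that may change from line to line.

\subsection{Monotone Game with Coupled Resource Constraints}

The set of options $[D]$ is partitioned into blocks $I_1,\dots,I_N$, one per agent. Agent $i$ chooses a point $x^{(i)}$ of the probability simplex on $I_i$, and $\X\subset\real^D$ is the product of these simplices. The gradient of her utility with respect to $x^{(i)}$ is $v_i(x)$, and $v=(v_1,\dots,v_N)$.

There are $R\ge1$ resources with congestion $\phi(x)=Ax-b\in\real^R$. The first row of $A$ is denoted by $a$, so that $\phi^1(x)=\inn{a}{x}-b_1$. The other rows are arbitrary throughout.

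\begin{assum}\label{as:game}
The map $v$ is continuously differentiable near $\X$, and $\inn{x-x'}{v(x)-v(x')}\le0$ for all $x,x'\in\X$. The set $\mathcal Q=\{x\in\X:\phi(x)\le0\}$ is nonempty.
\end{assum}

We call the game \emph{quadratic} if $v$ is affine, and \emph{zero-sum} if in addition the inequality above is always an equality. This includes matrix games and networks of pairwise zero-sum games.

\subsection{Agents' Behaviour in the Repeated Game}

Let $\Phi(y)_j=e^{y_j}/\sum_{k\in I_i}e^{y_k}$, for $j\in I_i$, be the logit choice. Given the posted prices $\tilde\Lambda_t\in\real^R$, the agents follow
\begin{equation}\label{eq:agents}
X_t=\Phi(Y_t),\qquad
Y^{(i)}_{t+1}=Y^{(i)}_t+\theta_i\gamma_t\big(v(X_t)-A^\T\tilde\Lambda_t+\xi_{t+1}\big)^{(i)} .
\end{equation}
The relative learning rates $\theta_i>0$ are arbitrary and unknown to the resources. We put $\vartheta_j=\theta_i$ for $j\in I_i$.

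\begin{assum}\label{as:noise}
The steps $\gamma_t>0$ are deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. The noise is adapted to a filtration $(\Fil_t)$, with $\Erw[\xi_{t+1}|\Fil_t]=0$ and $\Erw[\norm{\xi_{t+1}}^2|\Fil_t]\le\sigma^2(1+\norm{\tilde\Lambda_t}^2)$.
\end{assum}

An agent who updates only with some fixed positive probability in each round, independently of the past and of her feedback, also fits this model. The probability is absorbed into $\theta_i$ and the fluctuation into $\xi$.

\subsection{Equilibrium and Regularity}

A pair $(x_*,\lambda_*)\in\X\times\real^R_{\ge0}$ is an \emph{equilibrium} if, with $g_*=v(x_*)-A^\T\lambda_*$ and $\phi_*=\phi(x_*)$,
\begin{equation}\label{eq:kkt}
\inn{x-x_*}{g_*}\le0\quad\text{for all }x\in\X,\qquad \phi_*\le0,\qquad \inn{\lambda_*}{\phi_*}=0 .
\end{equation}
Then $x_*$ is a variational generalized Nash equilibrium. Equilibria exist because $\mathcal Q$ is a nonempty polytope, and they form a convex set by monotonicity \cite{FP}.

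Let $J$ be the support of $x_*$ and let $M=\nabla v(x_*)$ be the Jacobian. Let $\Bs=\{r:\lambda^r_*>0\}$ be the set of \emph{scarce} resources, and $A_\Bs$ the corresponding rows of $A$. The tangent space of the face containing $x_*$ is
\[
\Tan=\Big\{u\in\real^D:\ u_j=0\text{ for }j\notin J,\ \ \sum_{j\in I_i}u_j=0\text{ for all }i\Big\}.
\]
Note that $g_*\perp\Tan$, and that $\inn{u}{Mu}\le0$ for $u\in\Tan$.

\begin{definition}
The equilibrium is \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] $g_{*,j}<g_{*,k}$ whenever $j\in I_i\setminus J$ and $k\in I_i\cap J$, and $\phi_*^r<0$ whenever $r\notin\Bs$.
\item[(R2)] The only $(u,\mu)\in\Tan\times\real^\Bs$ with $Mu-A_\Bs^\T\mu\perp\Tan$ and $A_\Bs u=0$ is $(0,0)$.
\end{itemize}
Resource $1$ is \emph{generic} if the entries of $a$ are algebraically independent over the countable field $\K\subset\real$ generated by the entries of $\theta$, $x_*$, $M$ and the other rows of $A$.
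\end{definition}

Conditions (R1) and (R2) are the usual strict complementarity and nonsingularity. They do not require any strictness of the monotonicity. A regular equilibrium is isolated by the inverse function theorem, and hence unique.

\section{Price Mechanism}

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}
\REQUIRE Sensitivities $\beta_r>0$, progressivities $\eta_r>0$, ramp coefficient $\kappa\ge0$, arbitrary $Y_0,\Lambda_0,Z_0$.
\FOR{$t=0,1,2,\dots$}
\STATE The agents play $X_t=\Phi(Y_t)$, and each resource $r$ measures $\phi^r_t=\phi^r(X_t)$.
\STATE Resource $r$ computes $P^r_t=[\Lambda^r_t+\beta_r\phi^r_t]_+$.
\STATE Resource $1$ posts $\tilde\Lambda^1_t=P^1_t+\kappa(\phi^1_t-Z_t)$, and each resource $r\ge2$ posts $\tilde\Lambda^r_t=P^r_t$.
\STATE The agents update their scores by \eqref{eq:agents}.
\STATE $\Lambda^r_{t+1}=\Lambda^r_t+\eta_r\gamma_t(P^r_t-\Lambda^r_t)$ and $Z_{t+1}=Z_t+\eta_1\gamma_t(\phi^1_t-Z_t)$.
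\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, the base price $\Lambda^r$ is a moving average of past prices, and $\beta_r\phi^r_t$ is an immediate reaction to congestion. The reaction is what provides damping. To see why it is needed, take one agent with two options, $v=(1,0)$, and the constraint $x_1\le\frac12$. Let the price merely accumulate congestion, as it does in the small-step limit of \cite{TB19} with $\eta=O(\gamma^2)$. With $y=\log(x_1/x_2)$, the limiting dynamics is
\[
\dot y=1-2\lambda,\qquad \dot\lambda=x_1-\tfrac12 .
\]
It conserves $\log\cosh(y/2)+(\lambda-\frac12)^2$. On the resulting cycles the average congestion is zero, yet the resource is overloaded half of the time.

For $\kappa=0$ all prices are nonnegative, and we drop the variable $Z$. For $\kappa>0$, resource $1$ adds a \emph{ramp charge}: a surcharge when its load is above its moving average, and a rebate when it is below. We call resource $1$ \emph{responsive} if it is scarce or $\kappa>0$. Otherwise, at a regular equilibrium, its price is zero in a whole neighbourhood, where it cannot influence the agents.

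\section{Last-Iterate Guarantee of the Price Mechanism}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:game} and~\ref{as:noise} hold, and run Algorithm~\ref{alg} with any parameters and any initialization.
\begin{itemize}
\item[(a)] The overload $[\phi(X_t)]_+$ tends to zero almost surely.
\item[(b)] If the equilibrium is regular and resource $1$ is generic and responsive, then
\[
X_t\to x_*\quad\text{and}\quad\tilde\Lambda_t\to\lambda_*\qquad\text{almost surely.}
\]
\item[(c)] Fix $v$, $\theta$ and the rows $2,\dots,R$ of $A$. For almost every $(c,a,b)\in\real^D\times\real^D\times\real^R$ with $\mathcal Q\neq\emptyset$, the equilibrium of the game $v+c$ is regular and resource $1$ is generic.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:main} and~\ref{app:key}. A standard energy argument gives (a). It also reduces (b) to excluding nonconstant replicator orbits along which $\inn{a}{x}$ is constant.

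Suppose that such an orbit spans a space of dimension $d$, and that its scores have rank $m$ over $\mathbb Q$ modulo constants. The scores move in a space of dimension $d$, and the strategies are rational in their exponentials. Ax's theorem then forces at least $m+1-d$ algebraically independent functions among the strategy coordinates. Orthogonality to a generic $a$ adds $d$ independent constants, for a total of $m+1$. When $M$ is nonsingular on $\Tan$, however, the orbit lies in an $m$-dimensional affine space defined over $\K$, which is a contradiction. Regularity allows one further kernel direction, and an averaging argument disposes of it.

\textbf{On the Perturbation of the Game:}
The term $c$ in part (c) leaves the Jacobian of $v$ unchanged. In particular, a zero-sum game remains zero-sum. If the resource is not scarce, the equilibrium does not depend on $a$, and no perturbation is needed.

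\begin{corollary}\label{cor:zs}
Let Assumptions~\ref{as:game} and~\ref{as:noise} hold. Suppose that the game without resources has a regular equilibrium $x_*$. This is the case for every zero-sum game with a unique equilibrium. Then there is a nonzero polynomial $\pi$ on $\real^D$, depending only on the game and $\theta$, with the following property. If $R=1$, $\kappa>0$, $b>\inn{a}{x_*}$ and $\pi(a)\ne0$, then $X_t\to x_*$ and $\tilde\Lambda_t\to0$ almost surely.
\end{corollary}

\textbf{Constant and Variable Learning Rates:}
For quadratic games, such as those simulated in \cite{TB19}, we also obtain rates.

\begin{theorem}\label{thm:rate}
Fix an affine monotone $v$, the rates $\theta$, and the rows $2,\dots,R$ of $A$. For almost every $(c,a,b)$, the following holds in the game $v+c$ whenever $\mathcal Q\neq\emptyset$ and resource $1$ is responsive. Put $d_t=\norm{X_t-x_*}+\norm{\tilde\Lambda_t-\lambda_*}$.
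\begin{itemize}
\item[(a)] Without noise, for every initialization there is $\bar\gamma>0$ such that $d_t$ decays geometrically for each constant learning rate $\gamma_t=\gamma\in(0,\bar\gamma]$.
\item[(b)] Under Assumption~\ref{as:noise} with $\gamma_t=\gamma_0(t+1)^{-\nu}$ and $\nu\in(\frac12,1)$, almost surely $d_t=O(t^{-\rho})$ for every $\rho<\nu-\frac12$.
\end{itemize}
\end{theorem}

Consequently, the total overload $\sum_{t<T}\norm{[\phi(X_t)]_+}$, in which nothing cancels, is bounded in case (a). In case (b) it is $O(T^{1/2+\varepsilon})$ for $\nu$ close to $1$. Unlike those of \cite{TB19}, our constants are not explicit. They depend on the instance and, in (b), on the sample path.

\section{Examples and Limits}

\textbf{Convergence without Linear Damping:}
Consider hide-and-seek with $n\ge3$ locations: $v(x)=(x^{(2)},-x^{(1)})$ and $\theta_1=\theta_2=1$. The uniform profile is the unique equilibrium. The linearized learning dynamics has the eigenvalue $\im/n$ with an eigenspace of dimension $n-1$. For every $a$, this eigenspace contains a vector that causes no load, so the linearized priced system has an undamped mode. Corollary~\ref{cor:zs} nevertheless gives global convergence.

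One can even name a suitable resource. Let $a_j=\exp(\sqrt{p_j})$, where $p_j$ is the $j$-th prime. These numbers are algebraically independent by the Lindemann--Weierstrass theorem. With $R=1$, $\kappa>0$ and ample capacity, Theorem~\ref{thm:main}(b) shows that this one resource stabilizes all zero-sum games with a unique equilibrium, rational payoffs and rational $\theta$.

\textbf{Euclidean Learners:}
In the same game, the conclusion fails for the Euclidean mirror map.

\begin{proposition}\label{prop:euclid}
Let agents $1$ and $2$ have $n\ge R+2$ options each, with $v_1(x)=x^{(2)}+c^{(1)}$, $v_2(x)=-x^{(1)}+c^{(2)}$ and $\theta_1=\theta_2=1$. Further agents may be present. Suppose that agents $1$ and $2$ use Euclidean projection in place of $\Phi$, that $\gamma_t$ satisfies Assumption~\ref{as:noise}, and that $\xi_{t+1}$ is standard Gaussian and independent of $\Fil_t$. Then for all $A$ and $c$, and every adapted price sequence, $(X^{(1)}_t,X^{(2)}_t)$ converges to a fully mixed pair with probability zero.
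\end{proposition}

The obstruction also occurs in the scarce case. Take $R=1$, and add a third agent with two options of different load and a constant gradient. A fully mixed equilibrium with $\lambda_*>0$ is then regular, so such equilibria occur on an open set of $(c,a,b)$. At almost every point of this set, exponential weights converges and Euclidean learning does not.

\textbf{Regularity Cannot Simply Be Dropped:}
In matching pennies, give each player two payoff-identical copies of Heads, with loads on either side of the load of Tails. This is an open condition on $a$. Start with the copies in the proportion that gives Heads the same average load as Tails. Take ample capacity, no noise, $\Lambda_0=0$ and $Z_0=\phi^1_0$. The load then stays constant and the price stays zero, so the players cycle as in the unpriced game.

\section{Concluding Remarks}

A congestion price is usually regarded as a way to keep loads within capacity. For exponential-weights learners it also makes play converge in monotone games, and one resource suffices however large the population is.

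Three questions remain open. First, our generic resource is loaded by all options, and it would be useful to know which sparse load patterns suffice. Second, our proof gives no bound on the convergence time in terms of the size of the game. Third, we do not know which other mirror maps share this property of the logit choice.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Mean dynamics and energy.}
Write $S_t=(X_t,\Lambda_t,Z_t)$. For a state $s=(x,\lambda,z)$, let $p(s)$ and $\tilde\lambda(s)$ be the values that Algorithm~\ref{alg} assigns to $P$ and $\tilde\Lambda$, and put $g(s)=v(x)-A^\T\tilde\lambda(s)$. Define the matrix $H(x)$ by
\[
(H(x)g)_j=\theta_ix_j\Big(g_j-\sum_{k\in I_i}x_kg_k\Big),\qquad j\in I_i .
\]
The mean dynamics $\dot s=f(s)$ is
\begin{equation}\label{eq:ode}
\dot x=H(x)g(s),\qquad \dot\lambda^r=\eta_r(p^r-\lambda^r),\qquad \dot z=\eta_1(\phi^1(x)-z).
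\end{equation}
The field $f$ is locally Lipschitz with linear growth in $(\lambda,z)$. Solutions starting with $x\in\X$ exist for all times $\tau\ge0$ and preserve the support of $x$.

Fix an equilibrium and put $s_*=(x_*,\lambda_*,\phi^1_*)$. Let $F(x',x)=\sum_j\vartheta_j^{-1}x'_j\log(x'_j/x_j)\in[0,\infty]$ be the weighted relative entropy, and define
\[
\En(s)=F(x_*,x)+\sum_r\frac{(\lambda^r-\lambda_*^r)^2}{2\eta_r\beta_r}+\frac{\kappa(z-\phi_*^1)^2}{2\eta_1}.
\]
The sublevel sets of $\En$ are compact, and on each of them $x_j$ is bounded away from zero for $j\in J$.

\begin{lemma}\label{lem:energy}
Where $\En$ is finite, $\dot\En=-W(s)$ along \eqref{eq:ode}, where
\begin{align*}
W(s)={}&-\inn{x-x_*}{v(x)-v(x_*)}-\inn{x-x_*}{g_*}+\kappa(\phi^1-z)^2\\
&+\sum_r\Big[\frac{(p^r-\lambda^r)^2}{\beta_r}-\phi^r_*p^r+\frac{\lambda_*^r(p^r-\lambda^r-\beta_r\phi^r)}{\beta_r}\Big].
\end{align*}
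Each of the six types of terms is nonnegative.
\end{lemma}

\begin{proof}
We have
\[
\tfrac{d}{d\tau}F(x_*,x)=\inn{x-x_*}{g(s)}=\inn{x-x_*}{v(x)-v(x_*)+g_*}-\inn{\phi-\phi_*}{\tilde\lambda-\lambda_*}.
\]
The terms of $\dot\En$ containing $\kappa$ add up to $-\kappa(\phi^1-z)^2$. Dropping the index $r$, each resource further contributes
\[
-(\phi-\phi_*)(p-\lambda_*)+\frac{(\lambda-\lambda_*)(p-\lambda)}{\beta}
=-\frac{(p-\lambda)^2}{\beta}+\frac{(p-\lambda_*)(p-\lambda-\beta\phi)}{\beta}+\phi_*(p-\lambda_*).
\]
The formula follows from $p(p-\lambda-\beta\phi)=0$ and $\phi_*\lambda_*=0$. Nonnegativity follows from monotonicity, \eqref{eq:kkt}, and $p\ge\max\{0,\lambda+\beta\phi\}$.
\end{proof}

Call a state \emph{silent} if its energy is finite and $W$ vanishes along the solution of \eqref{eq:ode} starting from it.

\begin{lemma}\label{lem:sa}
Almost surely, $(S_t)$ is bounded and all its limit points are silent.
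\end{lemma}

\begin{proof}
Up to a constant, $F(x_*,\Phi(y))$ equals $\sum_i\theta_i^{-1}\big(\log\sum_{j\in I_i}e^{y_j}-\inn{x_*^{(i)}}{y^{(i)}}\big)$. Hence $\En$ has a bounded Hessian as a function of $(y,\lambda,z)$. Moreover, $\norm{S_t}^2+\norm{\tilde\Lambda_t}^2\le C(1+\En(S_t))$. Taylor's formula and Lemma~\ref{lem:energy} give
\[
\Erw[\En(S_{t+1})|\Fil_t]\le(1+C\gamma_t^2)\En(S_t)-\gamma_tW(S_t)+C\gamma_t^2 .
\]
By the Robbins--Siegmund theorem \cite{RS}, almost surely $\En(S_t)$ converges and $\sum_t\gamma_tW(S_t)<\infty$. In particular, $(S_t)$ is bounded and its limit points have finite energy.

Since $\Phi$ has bounded second derivatives,
\begin{equation}\label{eq:sa}
S_{t+1}=S_t+\gamma_tf(S_t)+e_t,\qquad e_t=\big(\gamma_tH(X_t)\xi_{t+1}+\delta_t,\,0,\,0\big),
\end{equation}
where $\norm{\delta_t}\le C\gamma_t^2(1+\norm{\tilde\Lambda_t}^2+\norm{\xi_{t+1}}^2)$. Almost surely the prices are bounded, so $\sum_t\gamma_t^2\Erw[\norm{\xi_{t+1}}^2|\Fil_t]<\infty$. Therefore the martingale $\sum_t\gamma_tH(X_t)\xi_{t+1}$ converges and $\sum_t\norm{\delta_t}<\infty$. Thus $\sum_te_t$ converges almost surely.

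Fix such a sample path. Let $S_{t_n}\to s$, let $s(\cdot)$ be the solution starting at $s$, and put $\tau_t=\sum_{k<t}\gamma_k$. Fix $\bar\tau>0$. By \eqref{eq:sa} and Gr\"onwall's inequality, $\norm{S_t-s(\tau_t-\tau_{t_n})}\to0$ as $n\to\infty$, uniformly over all $t$ with $0\le\tau_t-\tau_{t_n}\le\bar\tau$. Passing to the limit in the Riemann sums gives
\[
\int_0^{\bar\tau}W(s(\tau))\,d\tau\le\lim_{n\to\infty}\sum_{t\ge t_n}\gamma_tW(S_t)=0 .
\]
As $W$ is continuous and nonnegative, $s$ is silent.
\end{proof}

\textbf{Proof of part (a).}
At a silent state $p=\lambda$, and so $\beta_r\phi^r\le p^r-\lambda^r=0$ for every $r$. Now apply Lemma~\ref{lem:sa}. \hfill$\square$

\medskip
For part (b), we first show that a monotone game is affine in the directions in which it dissipates no energy.

\begin{lemma}\label{lem:flat}
Let $x\in\X$ have support $J$, and put $u=x-x_*$. If $\inn{u}{v(x)-v(x_*)}=0$, then $v(x)-v(x_*)-Mu\perp\Tan$.
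\end{lemma}

\begin{proof}
Put $h(q)=v(x_*+q)-v(x_*)$. Fix $\alpha\in(0,1)$ and $w\in\Tan$, and let $q=\alpha u+\varepsilon w$. For small $|\varepsilon|$ we have $x_*+q\in\X$. Monotonicity gives $\inn{h(q)}{q}\le0$ and $\inn{h(q)-h(u)}{q-u}\le0$. Add these inequalities with weights $1-\alpha$ and $\alpha$, and use $\inn{h(u)}{u}=0$. The result is
\[
\varepsilon\inn{h(q)-\alpha h(u)}{w}\le0 .
\]
Letting $\varepsilon\to0$ from both sides gives $\inn{h(\alpha u)-\alpha h(u)}{w}=0$. Divide by $\alpha$ and let $\alpha\to0$.
\end{proof}

Choose a reference option $j_i\in I_i\cap J$ for each agent, and let $J'=J\setminus\{j_1,\dots,j_N\}$. For $j\in I_i\cap J'$ define
\[
y_j=\log(x_j/x_{j_i}),\qquad (\Delta g)_j=\theta_i(g_j-g_{j_i}),\qquad\text{and put}\quad B=\Delta M .
\]
Then $\ker\Delta=\Tan^\perp$. For $x$ with support $J$, the equation $\dot x=H(x)g$ is equivalent to $\dot y=\Delta g$. In particular, with $u=x-x_*$, the replicator equation
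\begin{equation}\label{eq:rep}
\dot x=H(x)M(x-x_*)
\end{equation}
is equivalent to $\dot y=Bu$. The following statement is the core of the paper. It is proved in Appendix~\ref{app:key}.

\begin{proposition}\label{prop:key}
Let $\Tan_0\subseteq\Tan$ be a subspace defined over $\K$. Let $a$ have algebraically independent entries over $\K$, and assume that $\ker B\cap\Tan_0\cap a^\perp=\{0\}$. If a solution of \eqref{eq:rep} with support $J$ satisfies $x(\tau)-x_*\in\Tan_0\cap a^\perp$ for all $\tau\ge0$, then $x(\tau)\equiv x_*$.
\end{proposition}

\textbf{Proof of part (b).}
We show that $s_*$ is the only silent state. Along a solution starting from a silent state, every term of $W$ vanishes. This has the following consequences.
\begin{itemize}
\item We have $p=\lambda$, so $\lambda$ is constant. If $\kappa>0$, then $z=\phi^1(x)$, so both are constant. In either case $\tilde\lambda=\lambda$.
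\item By (R1), the support of $x$ is contained in $J$. Since the energy is constant and finite, the support equals $J$ and $y$ is bounded.
\item For $r\notin\Bs$, (R1) gives $\lambda^r=p^r=0$. For $r\in\Bs$, the last term of $W$ gives $\phi^r(x)=0$. Thus $A_\Bs u=0$, and $\mu=\lambda-\lambda_*$ is supported on $\Bs$.
\end{itemize}
By Lemma~\ref{lem:flat} and $g_*\perp\Tan$, we get $\dot y=\Delta(Mu-A_\Bs^\T\mu)$. Let $\bar u\in\Tan$ be a limit point of the time averages of $u$. As $y$ is bounded, $M\bar u-A_\Bs^\T\mu\perp\Tan$. Also $A_\Bs\bar u=0$. Hence (R2) yields $\bar u=0$ and $\mu=0$. In particular, $x$ solves \eqref{eq:rep}.

Because resource $1$ is responsive, $\inn{a}{u}$ is constant, and so it equals $\inn{a}{\bar u}=0$. Let $\Tan_0=\Tan\cap\ker A_{\Bs\setminus\{1\}}$. This subspace is defined over $\K$, and $u(\tau)\in\Tan_0\cap a^\perp$. Condition (R2) with $\mu=0$ gives $\ker B\cap\Tan_0\cap a^\perp=\{0\}$. Proposition~\ref{prop:key} now shows that $x\equiv x_*$, so the silent state is $s_*$.

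By Lemma~\ref{lem:sa}, $S_t\to s_*$ almost surely, and therefore $\tilde\Lambda_t\to\tilde\lambda(s_*)=\lambda_*$. \hfill$\square$

\medskip
\textbf{Proof of part (c).}
Fix one of the finitely many patterns $(J,\Bs)$, and let $\X_J$ be the set of points of $\X$ with support $J$. On $\real^D\times\X_J\times\Tan^\perp\times\real^\Bs\times\real^{[R]\setminus\Bs}$ define
\begin{equation}\label{eq:Gamma}
\Gamma(a,x,g,\lambda,h)=\big(g-v(x)+A^\T\lambda,\ a,\ Ax+h\big),
\end{equation}
where $\lambda$ and $h$ are extended by zeros. This is a $C^1$ map between manifolds of the same dimension $2D+R$. It therefore maps null sets to null sets, and by Sard's theorem its critical values form a null set.

If the data $(c,a,b)$ have an equilibrium with this pattern, then $(c,a,b)=\Gamma(a,x_*,g_*,\lambda_*,-\phi_*)$. We examine the three ways in which the claim can fail at this preimage.
\begin{itemize}
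\item If (R1) fails, then $g_j=g_k$ for some $j\in I_i\setminus J$ and $k\in I_i\cap J$, or $h_r=0$ for some $r\notin\Bs$. These conditions define a null set.
\item If (R2) fails with witness $(u,\mu)$, then the derivative of $\Gamma$ annihilates the nonzero tangent vector $(0,u,Mu-A_\Bs^\T\mu,\mu,-Au)$. So the preimage is a critical point.
\item Let $w(x)$ list the entries of $\theta$, $x$, $\nabla v(x)$ and the fixed rows of $A$. If resource $1$ is not generic, then some integer polynomial $\pi$ satisfies $\pi(a,w(x))=0$ and $\pi(\cdot,w(x))\not\equiv0$. For each of the countably many $\pi$, this defines a Borel set whose sections at fixed $x$ are null. By Fubini's theorem the set is null.
\end{itemize}
In every case $(c,a,b)$ lies in a null set. \hfill$\square$

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

We use the following form of the Ax--Schanuel theorem \cite[Theorem~3]{Ax}.

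\medskip\noindent
\textbf{Ax's theorem.} \emph{Let $\mathbb M$ be a field of characteristic zero with a derivation $\partial$ and field of constants $\mathbb L$. Let $m\ge1$, and let $y_1,\dots,y_m,z_1,\dots,z_m$ be nonzero elements of $\mathbb M$ with $\partial z_j=z_j\,\partial y_j$. If $y_1,\dots,y_m$ are linearly independent over $\mathbb Q$ modulo $\mathbb L$, then}
\[
\td_{\mathbb L}\mathbb L(y_1,\dots,y_m,z_1,\dots,z_m)\ge m+1 .
\]

Solutions of \eqref{eq:rep} are real analytic. We take $\mathbb M$ to be the field of quotients of real-analytic functions on $(0,\infty)$, so that $\mathbb L=\real$. Let $L$ be the real span of the vectors $u(\tau)$. Suppose, for a contradiction, that $d=\dim L\ge1$. By hypothesis, $B$ is injective on $L$.

\medskip
\textbf{Step 1: The strategy coordinates have many independent functions.}
Let $U\subseteq\real^{J'}$ be the smallest subspace defined over $\mathbb Q$ that contains $BL$, and let $m=\dim U\ge1$. Choose $m$ coordinates on which $U$ projects isomorphically.

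The corresponding functions $y_j$ are linearly independent over $\mathbb Q$ modulo constants. Indeed, suppose that $\inn{q}{y}$ is constant for a rational vector $q$ supported on these coordinates. Then $q\perp BL$, so $q\perp U$ by minimality, and hence $q=0$.

Since $e^{y_j}=x_j/x_{j_i}\in\real(x)$, Ax's theorem gives $\td_\real\real(x,y)\ge m+1$. On the other hand, $y(\tau)-y(0)\in BL$ for all $\tau$, so $\td_\real\real(y)\le d$. Therefore
\begin{equation}\label{eq:step1}
\td_\real\real(x)\ge m+1-d .
\end{equation}

\textbf{Step 2: A constant load forces many independent constants.}
The real span of the coordinate functions $u_1,\dots,u_D$ has dimension $d$. Choose a basis $(u_l)_{l\in G}$ among them, and write
\[
u_j=\sum_{l\in G}\ell_{jl}u_l\qquad(j\notin G),\qquad \ell_{jl}\in\real .
\]
Equation \eqref{eq:rep} is polynomial with coefficients in $\K$, so the field $\K(x)$ is closed under differentiation. The Wronskian of the linearly independent analytic functions $(u_l)_{l\in G}$ is a nonzero element of this field. Differentiating the relations $d-1$ times and using Cramer's rule gives $\ell_{jl}\in\K(x)$. Hence the field $\K_1=\K(\ell_{jl}:j\notin G,\ l\in G)$ is contained in $\real\cap\K(x)$.

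The identity $\inn{a}{u}\equiv0$ says that $a_l=-\sum_{j\notin G}a_j\ell_{jl}$ for each $l\in G$. Thus $\K(a)\subseteq\K_1(a_j:j\notin G)$. Comparing transcendence degrees gives $D\le\td_\K\K_1+(D-d)$, that is, $\td_\K\K_1\ge d$.

Functions that are algebraically independent over $\real$ are also independent over its subfield $\K_1$. With \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\td_\K\K(x)=\td_\K\K_1+\td_{\K_1}\K_1(x)\ge d+(m+1-d)=m+1 .
\end{equation}

\textbf{Step 3: The orbit lies in a small space.}
The subspace $\mathcal V=\{w\in\Tan_0:Bw\in U\}$ is defined over $\K$ and contains every $u(\tau)$. The hypothesis implies $\dim(\ker B\cap\Tan_0)\le1$. Consequently,
\[
\td_\K\K(x)\le\dim\mathcal V\le m+\dim(\ker B\cap\Tan_0)\le m+1 .
\]
If $\ker B\cap\Tan_0=\{0\}$, this contradicts \eqref{eq:step2}. Otherwise all three inequalities are equalities, and there is a nonzero vector $w_0\in\ker B\cap\Tan_0\subseteq\mathcal V$. Moreover, the coordinates of $u$ in a basis of $\mathcal V$ with entries in $\K$ are algebraically independent over $\K$. Hence:
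\begin{equation}\label{eq:dense}
\text{every polynomial over $\K$ that vanishes along $x(\tau)$ vanishes on $x_*+\mathcal V$.}
\end{equation}

\textbf{Step 4: The remaining kernel direction.}
Define polynomial maps with coefficients in $\K$ by
\begin{equation}\label{eq:qk}
q_0(x)=x-x_*,\qquad q_{k+1}(x)=\nabla q_k(x)\,H(x)M(x-x_*).
\end{equation}
They give the successive time derivatives of $u$ along \eqref{eq:rep}. For $x'\in\X_J$, let $L(x')$ be the span of the vectors $u(\tau)$ along the solution starting at $x'$. By analyticity, $L(x')$ is the span of the vectors $q_k(x')$, $k\ge0$.

For every $k$, all minors of order $d+1$ of the matrix $[q_0,\dots,q_k]$ vanish along the original solution. By \eqref{eq:dense}, $\dim L(x')\le d$ for all $x'\in\X_J\cap(x_*+\mathcal V)$. Since $B$ is injective on $L$, some minor of order $d$ of some matrix $B[q_0,\dots,q_k]$ is nonzero at $x(0)$. This minor is then nonzero on a dense subset of $x_*+\mathcal V$. At the points $x'\in\X_J$ of that subset, $\dim BL(x')\ge d$, and so
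\begin{equation}\label{eq:inj}
L(x')\cap\ker B=\{0\}.
\end{equation}

Take $\varepsilon>0$ so small that $x''=x_*+\varepsilon w_0\in\X_J$. Choose a point $x'\in\X_J$ satisfying \eqref{eq:inj} so close to $x''$ that $F(x'',x')<F(x'',x_*)$. Since $Mw_0\perp\Tan$, the solution starting at $x'$ satisfies
\[
\tfrac{d}{d\tau}F(x'',x)=\inn{x-x''}{M(x-x_*)}=\inn{x-x''}{M(x-x'')}\le0 .
\]
It therefore stays in the compact convex set
\[
\mathcal C=\{x\in\X_J:F(x'',x)\le F(x'',x')\},
\]
which does not contain $x_*$ and on which $y$ is bounded.

Let $\bar x\in\mathcal C$ be a limit point of the time averages of this solution. Then $\bar x-x_*\in L(x')$, and averaging $\dot y=Bu$ gives $B(\bar x-x_*)=0$. By \eqref{eq:inj}, $\bar x=x_*$, which contradicts $x_*\notin\mathcal C$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:zs}}

Since $b>\inn{a}{x_*}$, the pair $(x_*,0)$ is a regular equilibrium with $\Bs=\emptyset$, and $B$ is injective on $\Tan$. Let $\mathcal N$ be the set of vectors $a$ for which some solution of \eqref{eq:rep} in $\X_J$, other than the constant $x_*$, satisfies $\inn{a}{u}\equiv0$. The proof of Theorem~\ref{thm:main}(b) uses genericity only to know that $a\notin\mathcal N$.

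With the maps \eqref{eq:qk}, we have $a\in\mathcal N$ if and only if some $x'\in\X_J\setminus\{x_*\}$ satisfies $\inn{a}{q_k(x')}=0$ for all $k$. By Hilbert's basis theorem, finitely many of these polynomial equations in $(a,x')$ imply all the others. By the Tarski--Seidenberg theorem, $\mathcal N$ is thus semialgebraic. It is null by Proposition~\ref{prop:key}, because $\K$ is countable. A null semialgebraic set is contained in the zero set of a nonzero polynomial $\pi$.

It remains to show that a unique equilibrium $x_*$ of a zero-sum game is regular. The function
\[
\mathcal L(x,x')=\inn{v(x)}{x'-x}=\inn{v(x')}{x'-x}
\]
is antisymmetric and affine in each argument. Let $\Omega$ be the skew-symmetric matrix of its values on pairs of vertices of $\X$. By Tucker's theorem \cite{Tucker}, there is a probability vector $w$ with $\Omega w\ge0$ and $w+\Omega w>0$ entrywise.

Let $\bar x$ be the barycentre of $w$. For each vertex $e$ we have $(\Omega w)_e=-\inn{v(\bar x)}{e-\bar x}$. Hence $\bar x$ is an equilibrium, so $\bar x=x_*$. Every vertex $e$ consisting of best replies has $(\Omega w)_e=0$, and thus $w_e>0$. So all best replies lie in $J$, which is (R1). Finally, if $u\in\Tan$ and $Mu\perp\Tan$, then by (R1) the point $x_*+\varepsilon u$ is an equilibrium for small $\varepsilon$. Uniqueness gives $u=0$, which is (R2). \hfill$\square$

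\section{Proof of Theorem~\ref{thm:rate}}

Here $M$ does not depend on the equilibrium. Let $\Tan_{\mathbb C}$ be the complexification of $\Tan$. For $x\in\X_J$ and $u,w\in\Tan_{\mathbb C}$, put $\inn{u}{w}_x=\sum_{j\in J}u_j\bar w_j/(\vartheta_jx_j)$. The matrix $H(x)$ maps into $\Tan$, and
\begin{equation}\label{eq:metric}
\inn{H(x)g}{w}_x=\bar w^\T g\qquad\text{for all }w\in\Tan_{\mathbb C}.
\end{equation}

\begin{lemma}\label{lem:simple}
For almost every $x\in\X_J$, every nonzero purely imaginary eigenvalue of $H(x)M$ on $\Tan_{\mathbb C}$ has a one-dimensional eigenspace.
\end{lemma}

\begin{proof}
The exceptional set is semialgebraic. Suppose that it is not null. By semialgebraic selection and cell decomposition, it contains a connected open set carrying a smooth function $\omega(x)>0$ for which the eigenspace of $\im\omega(x)$ has constant dimension at least two. This eigenspace then depends smoothly on $x$.

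By \eqref{eq:metric}, an eigenvector $u$ satisfies $\bar w^\T Mu=\im\omega\inn{u}{w}_x$ for all $w\in\Tan_{\mathbb C}$. Taking $w=u$ gives $\operatorname{Re}\bar u^\T Mu=0$. As $M+M^\T$ is semidefinite on $\Tan$, it follows that $\bar u^\T(M+M^\T)w=0$. Hence also
\[
\bar u^\T Mw=\im\omega\inn{w}{u}_x\qquad\text{for all }w\in\Tan_{\mathbb C}.
\]
Extend $u$ to a smooth family of eigenvectors. For distinct $j,k\in I_i\cap J$, differentiate the eigenvalue equation in the direction $e_j-e_k$, and then put $w=u$. By the last display, the terms containing the derivative of $u$ cancel. The directional derivative $\omega'$ therefore satisfies
\[
\omega'\,\inn{u}{u}_x=\frac{\omega}{\theta_i}\Big(\frac{|u_j|^2}{x_j^2}-\frac{|u_k|^2}{x_k^2}\Big)
\]
for every eigenvector $u$. The eigenspace contains a nonzero vector with $u_j=0$ and a nonzero vector with $u_k=0$. So $\omega'\le0$ and $\omega'\ge0$. These directions span $\Tan$, and thus $\omega$ is constant.

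The determinant of $H(x)M-\im\omega$ on $\Tan_{\mathbb C}$ is a polynomial in $x$ that vanishes on an open subset of $\X_J$. It therefore vanishes on the closure of $\X_J$. This is impossible, since $H(x)=0$ at a vertex and $\omega\ne0$.
\end{proof}

The map \eqref{eq:Gamma} sends null sets to null sets. For almost every $(c,a,b)$ we may therefore assume that the equilibrium is regular, that resource $1$ is generic, and that $x_*$ satisfies the conclusion of Lemma~\ref{lem:simple}.

\begin{lemma}\label{lem:hurwitz}
If in addition resource $1$ is responsive, then $f$ is smooth near $s_*$, and all eigenvalues of its linearization along the state space have negative real part.
\end{lemma}

\begin{proof}
By (R1), near $s_*$ we have $p^r=\lambda^r+\beta_r\phi^r$ for $r\in\Bs$ and $p^r=0$ for $r\notin\Bs$. So $f$ is smooth there. The linearized equations for $x_j$ with $j\notin J$, and for $\lambda^r$ with $r\notin\Bs$, involve no other variables. Their rates are $\theta_i(g_{*,j}-g_{*,j_i})<0$ and $-\eta_r<0$. On the invariant subspace where these variables vanish, the deviations $(u,\mu,\zeta)\in\Tan\times\real^\Bs\times\real$ obey
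\begin{gather*}
\dot u=H(x_*)\big[Mu-A_\Bs^\T(\mu+\operatorname{diag}(\beta_r)A_\Bs u)-\kappa a(a^\T u-\zeta)\big],\\
\dot\mu^r=\eta_r\beta_r(Au)_r,\qquad \dot\zeta=\eta_1(a^\T u-\zeta).
\end{gather*}
The variable $\zeta$ is absent if $\kappa=0$. By \eqref{eq:metric}, along complex solutions,
\[
\frac{d}{d\tau}\Big[\frac{\inn{u}{u}_{x_*}}2+\sum_{r\in\Bs}\frac{|\mu^r|^2}{2\eta_r\beta_r}+\frac{\kappa|\zeta|^2}{2\eta_1}\Big]
=\operatorname{Re}\bar u^\T Mu-\sum_{r\in\Bs}\beta_r|(Au)_r|^2-\kappa|a^\T u-\zeta|^2\le0 .
\]
Thus no eigenvalue has positive real part. An eigenvector for an eigenvalue $\im\omega$, $\omega\in\real$, must satisfy $A_\Bs u=0$ and $\kappa(a^\T u-\zeta)=0$.

If $\omega=0$, then (R2) shows that the eigenvector is zero. If $\omega\ne0$, then $\mu=0$ and $\zeta=0$. Hence $u\ne0$ and $H(x_*)Mu=\im\omega u$, and responsiveness gives $a^\T u=0$. The eigenspace is one-dimensional, so $u$ can be scaled to have entries algebraic over $\K$. The relation $a^\T u=0$ then contradicts the algebraic independence of the entries of $a$.
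\end{proof}

By Lyapunov's theorem there are a positive definite quadratic form $V$ in $s-s_*$, a number $\alpha>0$, and a neighbourhood $O=\{V<\varepsilon\}$ of $s_*$ in the state space such that $\inn{\nabla V}{f}\le-2\alpha V$ on $O$. Note that $d_t\le C\norm{S_t-s_*}$.

\medskip
\textbf{Proof of part (a).}
Along the solution of \eqref{eq:ode} starting at $S_0$, the energy is nonincreasing and $\int_0^\infty W<\infty$. Its limit points are therefore silent, so it converges to $s_*$ and enters $O$ at a finite time.

One round of the algorithm is a map $\Psi_\gamma(s)=s+\gamma f(s)+O(\gamma^2)$, uniformly on bounded sets. By Gr\"onwall's inequality, the iterates also enter $O$ if $\gamma$ is small enough. Near $(0,s_*)$, the map $\Psi_\gamma(s)$ is smooth in $(\gamma,s)$, and $\Psi_\gamma(s_*)=s_*$ for all $\gamma$. Taking $\varepsilon$ small from the outset, the error term on $O$ is thus $O(\gamma^2\norm{s-s_*})$. For small $\gamma$ and $S_t\in O$ we obtain
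\[
V(S_{t+1})\le(1-2\alpha\gamma+C\gamma^2)V(S_t)\le(1-\alpha\gamma)V(S_t).
\]
So the iterates stay in $O$ and converge geometrically. \hfill$\square$

\medskip
\textbf{Proof of part (b).}
On the event $S_t\in O$, we have $\Erw[\norm{\delta_t}\,|\Fil_t]\le C\gamma_t^2$ in \eqref{eq:sa}. Since $\Phi$ is Lipschitz, also $\Erw[\norm{S_{t+1}-S_t}^2|\Fil_t]\le C\gamma_t^2$. On this event, therefore,
\[
\Erw[V(S_{t+1})|\Fil_t]\le(1-2\alpha\gamma_t)V(S_t)+C\gamma_t^2 .
\]
Let $0<\rho<\nu-\frac12$. Since $\nu<1$, we have $(1+1/t)^{2\rho}(1-2\alpha\gamma_t)\le1$ for all large $t$. For each sufficiently large $t_0$, the process
\[
N_t=t^{2\rho}\,V(S_t)\,\mathbf 1\{S_{t_0},\dots,S_t\in O\},\qquad t\ge t_0,
\]
thus satisfies $\Erw[N_{t+1}|\Fil_t]\le N_t+Ct^{2\rho-2\nu}$. The last term is summable, so $N_t$ converges almost surely \cite{RS}. By Theorem~\ref{thm:main}(b), almost surely the indicator is identically one for all sufficiently large $t_0$. Hence $\norm{S_t-s_*}=O(t^{-\rho})$. \hfill$\square$

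\section{Proof of Proposition~\ref{prop:euclid}}

We keep only the coordinates of agents $1$ and $2$. Let $\Pi$ be the orthogonal projection onto the tangent space of their two simplices, which has dimension $2(n-1)$. On this space, $K(u^{(1)},u^{(2)})=(u^{(2)},-u^{(1)})$ is skew-symmetric and satisfies $K^2=-I$. There is a point $x^0$ in the affine hull of the two simplices with $\Pi v(x)=K(x-x^0)$.

Let $a_r$ be the $r$-th row of $A$. Let $\mathcal G$ be the orthogonal complement, within the tangent space, of all vectors $\Pi a_r$ and $K\Pi a_r$. It is invariant under $K$, and $\dim\mathcal G\ge2(n-1)-2R\ge2$. Let $w_t$ and $\xi'_t$ be the projections of $X_t-x^0$ and $\xi_t$ onto $\mathcal G$.

Whenever $X_t$ and $X_{t+1}$ are fully mixed, Euclidean projection gives $X_{t+1}-X_t=\Pi(Y_{t+1}-Y_t)$. The prices then drop out of the recursion for $w_t$:
\begin{equation}\label{eq:euclid}
w_{t+1}=(I+\gamma_tK)w_t+\gamma_t\xi'_{t+1}.
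\end{equation}
If $X_t$ converges to a fully mixed pair, then \eqref{eq:euclid} holds from some time $t_0$ on. It therefore suffices to show that, for each fixed $t_0$, the solution of \eqref{eq:euclid} starting from $w_{t_0}$ converges with probability zero.

The series $\sum_t\gamma_t\xi'_{t+1}$ converges almost surely, while $\sum_t\gamma_t=\infty$ and $K$ is invertible. So the only possible limit is $0$. Put $Q_t=\prod_{k=t_0}^{t-1}(I+\gamma_kK)$. Then $\norm{Q_t^{-1}}\le1$, and
\[
Q_t^{-1}w_t=w_{t_0}+\sum_{k=t_0}^{t-1}\gamma_kQ_{k+1}^{-1}\xi'_{k+1}.
\]
The sum converges almost surely to a nondegenerate Gaussian vector in $\mathcal G$ that is independent of $\Fil_{t_0}$. The limit of $Q_t^{-1}w_t$ is thus almost surely nonzero. Since $\norm{w_t}\ge\norm{Q_t^{-1}w_t}$, the sequence $w_t$ does not tend to $0$. \hfill$\square$

\end{document}
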